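# Robust data-driven predictive control with $r$ unexcited input directions: a constraint tightening of worst-case optimal order $w_{\max}^{1/(r+1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model predictive control (MPC) of an unknown, constrained linear system under process disturbances of size $w_{\max}$, when the recorded input is not persistently exciting. We assume state measurements, state data of full rank, a known compact convex set with the plant in its interior, and stabilizability of the plants that the data cannot distinguish. If $r$ input directions are missing from the data, the proposed scheme guarantees recursive feasibility, constraint satisfaction and practical exponential stability. The guarantees hold on the largest region that any causal controller can handle without disturbances, shrunk by a factor $1-O(w_{\max}^{1/(r+1)}+1/L)$, where $L$ is the prediction horizon. For every $r\ge1$, an open-loop stable example shows that no controller attains a better exponent. The scheme uses a solution of a disturbance-free $r$-stage min–max problem, which is nonconvex in general, and otherwise solves convex programs online. For arbitrary data and any compact set of stabilizable plants, we show that each strictly safe initial state remains safe under small disturbances, although not uniformly.

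## I. Introduction

Predictive controllers designed from measured trajectories have been studied intensively, mostly on the basis of the fundamental lemma of Willems et al. [2], see Coulson et al. [3]. Berberich et al. established stability [4] and output constraint satisfaction [5] under measurement noise. Klöppelt et al. [1] treated process disturbances. Their Theorem 1 gives recursive feasibility, constraint satisfaction and practical exponential stability for sufficiently small disturbances. It requires controllability, a pre-stabilizing gain, and an input that is persistently exciting of order $L+n+1$. Two constants in their tightening are only approximated from the data.

More recently, Wang and Angeli [6] constructed a tube-based scheme whose design parameters are computable from noisy data, and Yang et al. [7] obtained a one-step scheme with general terminal ingredients. Both retain persistency of excitation. This assumption fails, for instance, for data logged under a fixed state feedback.

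Such data can still be useful, as shown by van Waarde et al. [8]. Min–max data-driven MPC [9] and robust adaptive MPC [10] can handle a large set of candidate plants. However, they need an initial solution that is robust for the whole set, so their regions do not benefit from what will be learned later. Missing information can be gathered by experiment design, see van Waarde [11], Wang et al. [12], Peregudin and Dinh [13] and, for repeated constrained tasks, Zhang et al. [14]. Chen and Hazan [15] and Yu et al. [16] stabilize unknown systems without offline data, but also without hard constraints. To the best of our knowledge, these works do not determine how much of the best possible constrained region survives a small disturbance when the data are rank deficient.

In this paper, we answer this question under the assumptions of Section II, which include state data of full rank and a prior bound on the plant. Theorem 1 extends the guarantees of [1, Theorem 1] to data with $r$ unexcited input directions. Its explicit tightening is of order $w_{\max}^{1/(r+1)}$, and its region is maximal among all causal controllers up to this tightening and a term of order $1/L$. Theorem 3 shows that the exponent cannot be improved. The setting of [1] is the case $r=0$, where no prior bound is needed.

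Several ingredients are known. The min–max problem below is an instance of dual control with set-valued information, cf. Bertsekas and Rhodes [17]. Raising the rank of the data at every step is the idea of [11]. The tube controller is that of Mayne et al. [18], and Lemma 2 uses switching in the manner of Fu and Barmish [19]. Our contribution is the conversion of an arbitrary disturbance-free learning strategy into a robust one, together with the exact worst-case order of the resulting loss.

Section II states the setup. Section III presents the scheme and its guarantees. Section IV treats arbitrary data and output feedback, Section V gives the example proving optimality, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|x\|_P^2=x^\top Px$, and $M^\dagger$ for the Moore–Penrose inverse. A causal controller maps the states observed so far to the current input. Randomized controllers with sure guarantees are included by fixing their random seed.

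## II. Problem setup and preliminaries

We consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|_\infty\le w_{\max},\tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and known $w_{\max}>0$. Write $z_t=(x_t,u_t)\in\mathbb R^d$ with $d=n+m$, and denote the unknown plant by $\Theta_*=[A\ B]$. As in [1], states and inputs are constrained to hypercubes. After scaling, the constraints read $\|z_t\|_\infty\le1$.

The data consist of $N$ transitions of (1), from one or several experiments. Their states, inputs and successor states form the columns of $X$, $U$ and $X_+$. Let
$$Z=\begin{bmatrix}X\\U\end{bmatrix},\qquad r=d-\operatorname{rank}Z .$$

**Assumption 1.** $\operatorname{rank}X=n$.

Thus $0\le r\le m$. Nothing is assumed about the input, and $U=KX$ or $U=0$ gives $r=m$.

If $r>0$, the data place no bound on the successor of a point outside $\operatorname{im}Z$. We therefore use a known compact convex set $\mathcal P\ni\Theta_*$, for example a norm ball. A plant $\Theta\in\mathcal P$ is *consistent* if all entries of $X_+-\Theta Z$ have modulus at most $w_{\max}$.

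**Assumption 2.** A consistent plant $\Theta_c$ in the interior of $\mathcal P$ has been selected, and every plant in
$$\Sigma=\{\Theta\in\mathcal P:\ \Theta Z=\Theta_cZ\}$$
is stabilizable.

A consistent interior point exists whenever $\Theta_*$ is interior to $\mathcal P$. The stabilizability requirement is necessary for any robust guarantee: all plants in $\Sigma$ are consistent, and disturbances can drive an uncontrollable mode of modulus at least one to infinity.

Fix cost weights $Q,R\succeq I$, and let $P_\Theta$ be the stabilizing solution of the corresponding discrete-time Riccati equation. It is continuous in $\Theta$ and hence bounded on $\Sigma$. We collect all system constants in one number $\kappa$ such that
$$\kappa\ge\max\Big\{4,\ \sqrt d,\ 2\sqrt{nN}\,\|Z^\dagger\|,\ \|ZX^\dagger\|,\ \max_{\Theta\in\mathcal P}\|\Theta\|,\ \max_{\Theta\in\Sigma}\|P_\Theta\|\Big\}\tag{2}$$
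and $\mathcal P$ contains the closed spectral-norm ball of radius $1/\kappa$ around $\Theta_c$. Only the nonzero singular values of $Z$ enter $\|Z^\dagger\|$.

## III. Data-driven state-feedback predictive control

Subsection III-A introduces the scheme, Subsection III-B proves its properties, and Subsection III-C discusses the required constants.

### A. Proposed MPC scheme

For $\Theta\in\Sigma$, let $V_\Theta(x)$ be the smallest value of $\sup_{k\ge0}\|z_k\|_\infty$ over all undisturbed trajectories of $\Theta$ from $x$. It is finite by stabilizability and attained by a diagonal compactness argument.

A *start-up strategy* $\pi$ consists of arbitrary maps $u_t=\pi_t(x_0,\dots,x_t)$ for $t=0,\dots,r-1$. Define
$$J^\pi(x_0)=\sup_{\Theta\in\Sigma}\max\{\|z_0\|_\infty,\dots,\|z_{r-1}\|_\infty,V_\Theta(x_r)\},\qquad J(x_0)=\inf_\pi J^\pi(x_0),\tag{3}$$
where the trajectory is generated by $\pi$ and $x_{t+1}=\Theta z_t$. This problem contains no disturbances, and its terminal cost treats the plant as known at time $r$. Scaling the strategy shows that $J$ is positively homogeneous. We set $\mathcal R=\{x:J(x)\le1\}$.

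A good strategy for (3) may be discontinuous and may draw conclusions from arbitrarily small signals. It therefore cannot be fed with disturbed measurements. Instead, we feed it with a virtual state $\hat x_t$, constructed causally so that it is an exact trajectory of some plant in $\Sigma$. The probing amplitude and the constraint tightening are
$$\varepsilon=2\kappa\,w_{\max}^{1/(r+1)},\qquad s=\kappa^{2r+6}\varepsilon .\tag{4}$$

**Start-up.** Set $\hat x_0=x_0$, $H_0=0$, $S_0=\operatorname{im}Z$ and $G=UX^\dagger$. For $t=0,\dots,r-1$, do the following.

1. Compute $\hat u_t=\pi_t(\hat x_0,\dots,\hat x_t)$ and $\hat z_t=(\hat x_t,\hat u_t)$.
2. Let $q_t=(q_t^x,q_t^u)$ be the normalized component of $\hat z_t$ orthogonal to $S_t$. If this component vanishes, take any unit vector orthogonal to $S_t$. Put $S_{t+1}=S_t+\operatorname{span}q_t$.
3. With $e_t=x_t-\hat x_t$, apply $u_t=\hat u_t+Ge_t+\varepsilon(q_t^u-Gq_t^x)$.
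4. Measure $x_{t+1}$ and set
$$g_t=\frac{x_{t+1}-(\Theta_c+H_t)z_t}{q_t^\top z_t},\qquad H_{t+1}=H_t+g_tq_t^\top,$$
$$\hat x_{t+1}=\big(\Theta_c+(1-\kappa\varepsilon)H_{t+1}\big)\hat z_t .$$

Since $XX^\dagger=I$, Step 3 gives
$$z_t-\hat z_t=ZX^\dagger(e_t-\varepsilon q_t^x)+\varepsilon q_t.\tag{5}$$
Hence $z_t\in S_{t+1}$ and $q_t^\top z_t\ge\varepsilon$, so Step 4 is well defined. The gain $G$ need not be stabilizing. It makes the real and the virtual trajectory explore the same subspaces at the same times. The factor $1-\kappa\varepsilon$ keeps the virtual plant inside $\mathcal P$.

**Receding-horizon operation.** Let $\bar\Theta=[\bar A\ \bar B]=\Theta_c+(1-\kappa\varepsilon)H_r$. Lemma 1 will show that $\bar\Theta\in\Sigma$. Let $P=P_{\bar\Theta}$, and let $K$ be the associated LQR gain. At each $t\ge r$, solve the convex optimal control problem (OCP)
$$\begin{aligned}
W_t=\min_{\bar x,\bar u}\quad&\sum_{k=0}^{L-1}\big(\|\bar x_k\|_Q^2+\|\bar u_k\|_R^2\big)+\|\bar x_L\|_P^2\\
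\text{s.t.}\quad&\bar x_{k+1}=\bar\Theta\bar z_k,\quad\|\bar z_k\|_\infty\le1-s,\quad k=0,\dots,L-1,\\
&\|x_t-\bar x_0\|_P\le s,\quad\|\bar x_L\|_P\le1-s,
\end{aligned}\tag{6}$$
where $\bar z_k=(\bar x_k,\bar u_k)$. Then apply $u_t=\bar u_0^*+K(x_t-\bar x_0^*)$. In contrast to [1], the predictor is an explicit matrix formed from the data, and the OCP is solved at every step.

### B. Theoretical guarantees

The only further hypothesis is the inequality
$$J^\pi(x_0)+s+\frac{\kappa^3}{L}\le1.\tag{7}$$
It implies $\varepsilon\le\kappa^{-6}$, $w_{\max}\le1$ and $|w_t|\le\kappa w_{\max}\le\varepsilon/2$. We first analyze the start-up.

**Lemma 1.** *Let Assumptions 1 and 2 and (7) hold. Then $\|z_t\|_\infty\le J^\pi(x_0)+s$ for $t<r$, and*
$$\bar\Theta\in\Sigma,\qquad\|\bar\Theta-\Theta_*\|\le3\kappa^2\varepsilon,\qquad V_{\bar\Theta}(\hat x_r)\le J^\pi(x_0),\qquad|e_r|\le5\kappa^{2r+1}\varepsilon.$$

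*Proof.* Split $\Theta_*-\Theta_c=F+\Delta$, where $F=(\Theta_*-\Theta_c)ZZ^\dagger$. Then $\Delta$ vanishes on $S_0$. Since both plants are consistent,
$$\|F\|\le2\sqrt{nN}\,w_{\max}\|Z^\dagger\|\le\kappa w_{\max}.$$
With $\Pi_t=\sum_{i<t}q_iq_i^\top$, define
$$\eta_t=\|H_t-\Delta\Pi_t\|+2\kappa w_{\max},\qquad\Theta_t=\Theta_c+(1-\kappa\varepsilon)(H_t+\Delta-\Delta\Pi_t).$$
The matrix $\Theta_t$ is used only in the analysis. We prove by induction that, for $t=0,\dots,r$,
$$\eta_t\le2\kappa w_{\max}\Big(\frac{2\kappa}{\varepsilon}\Big)^t,\qquad|e_t|\le4\kappa^3\varepsilon\sum_{i<t}\kappa^{2i}.\tag{8}$$
Both bounds hold at $t=0$. By (4), the first implies $\eta_t\le\varepsilon$. Since $\kappa\ge4$, the second implies $|e_t|\le5\kappa^{2t+1}\varepsilon$.

We begin with consequences of the first bound. The matrix $\Xi_t=H_t-\Delta\Pi_t-F$ satisfies $\|\Xi_t\|\le\varepsilon$, and
$$\Theta_t=(1-\kappa\varepsilon)\Theta_*+\kappa\varepsilon\Big(\Theta_c+\frac{1-\kappa\varepsilon}{\kappa\varepsilon}\,\Xi_t\Big).$$
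The last bracket lies within $1/\kappa$ of $\Theta_c$, so $\Theta_t\in\mathcal P$ by convexity. Moreover, $\Theta_tZ=\Theta_cZ$. Therefore
$$\Theta_t\in\Sigma,\qquad\|\Theta_t-\Theta_*\|\le2\kappa^2\varepsilon+\varepsilon\le3\kappa^2\varepsilon.\tag{9}$$
For $i<t$ we have $\hat z_i\in S_{i+1}$. This gives $(\Delta-\Delta\Pi_t)\hat z_i=0$ and $H_t\hat z_i=H_{i+1}\hat z_i$, and thus $\Theta_t\hat z_i=\hat x_{i+1}$. In other words, $\hat x_0,\dots,\hat x_t$ is exactly the undisturbed trajectory of $\Theta_t$ under $\pi$.

Now suppose that (8) holds at some $t<r$. By the preceding argument, $\|\hat z_t\|_\infty\le J^\pi(x_0)$. By (5),
$$|z_t-\hat z_t|\le\kappa|e_t|+2\kappa\varepsilon\le6\kappa^{2r}\varepsilon\le s.$$
Hence $\|z_t\|_\infty\le J^\pi(x_0)+s\le1$, and $|z_t|,|\hat z_t|\le\kappa$.

Since $z_t\in S_{t+1}$, we have $\Delta z_t=\Delta\Pi_tz_t+(q_t^\top z_t)\Delta q_t$. Step 4 then yields
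$$(q_t^\top z_t)(g_t-\Delta q_t)=-(H_t-\Delta\Pi_t)z_t+Fz_t+w_t.$$
The right-hand side has norm at most $\kappa\eta_t$. Consequently,
$$\eta_{t+1}\le\eta_t+|g_t-\Delta q_t|\le\Big(1+\frac\kappa\varepsilon\Big)\eta_t\le\frac{2\kappa}{\varepsilon}\eta_t.$$
This is the first bound in (8) at $t+1$, so (9) holds at $t+1$. From
$$e_{t+1}=\Theta_*(z_t-\hat z_t)+(\Theta_*-\Theta_{t+1})\hat z_t+w_t$$
we obtain
$$|e_{t+1}|\le\kappa^2|e_t|+2\kappa^2\varepsilon+3\kappa^3\varepsilon+\varepsilon/2\le\kappa^2|e_t|+4\kappa^3\varepsilon,$$
which completes the induction.

Finally, $S_r=\mathbb R^d$ gives $\Delta\Pi_r=\Delta$ and $\Theta_r=\bar\Theta$. The bound on $V_{\bar\Theta}(\hat x_r)$ now follows from (3). ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $s=2\kappa^{2r+7}w_{\max}^{1/(r+1)}$ as in (4). If $x_0$, $\pi$ and $L$ satisfy (7), then the following holds for every consistent plant and every admissible disturbance sequence.*

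*(i) OCP (6) is feasible at all $t\ge r$.*

*(ii) The constraints $\|z_t\|_\infty\le1$ hold for all $t\ge0$. There are $c>0$ and $\rho\in(0,1)$, depending only on $\kappa,L,Q,R$, such that*
$$|x_t|\le c\rho^t\big(J^\pi(x_0)+s\big)+c\sum_{k<t}\rho^{t-1-k}|w_k|.\tag{10}$$

*Conversely:*

*(iii) If $x_0\notin\mathcal R$, no causal controller satisfies the constraints for all consistent plants, even if $w_t\equiv0$.*

By homogeneity, a strategy satisfying (7) exists for every $x_0\in\lambda\mathcal R$ with $0<\lambda<1-s-\kappa^3/L$. For fixed $\kappa$ and $L\ge1/s$, the loss is therefore $O(w_{\max}^{1/(r+1)})$. Applying the theorem to the exact data $X_+=\Theta_cZ$, with $w_{\max}\to0$ and $L\to\infty$, shows that the maximal disturbance-free region for $\Sigma$ lies between $\{J<1\}$ and $\mathcal R$.

The zero strategy gives $J(x_0)\le\kappa^{r+1}|x_0|$. If $\pi$ is chosen within $s$ of optimal, (10) is thus a practical exponential stability estimate. Its asymptotic offset is linear in $w_{\max}$, and $x_t\to0$ whenever $w_t\to0$.

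*Proof.* Lemma 1 uses only the consistency of $\Theta_*$, so it applies to every consistent plant. Put $\bar A_K=\bar A+\bar BK$. The Riccati identity $\bar A_K^\top P\bar A_K=P-Q-K^\top RK$ and the bounds $I\preceq P\preceq\kappa I$ give
$$\|\bar A_Ke\|_P\le\Big(1-\frac1{2\kappa}\Big)\|e\|_P,\qquad|(e,Ke)|\le\|e\|_P\le\sqrt\kappa\,|e|.\tag{11}$$

To show (i), we first construct a feasible solution at $t=r$. By Lemma 1, $\bar\Theta$ has a trajectory $z_k^\circ=(x_k^\circ,u_k^\circ)$ from $\hat x_r$ with $\|z_k^\circ\|_\infty\le J^\pi(x_0)$ for all $k$. For $k=0,\dots,L$, define
$$\bar z_k=\Big(1-\frac kL\Big)z_k^\circ+(f_k,Kf_k),\qquad f_0=0,\quad f_{k+1}=\bar A_Kf_k+\frac{x^\circ_{k+1}}L .$$
This is a trajectory of $\bar\Theta$ with $\bar x_0=\hat x_r$ and $\bar x_L=f_L$. By (11), $\|f_k\|_P\le2\kappa^{5/2}/L\le\kappa^3/L$. Hence (7) implies the tightened and terminal constraints. The initial constraint holds because $\|e_r\|_P\le5\kappa^{2r+3/2}\varepsilon\le s$.

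Now let (6) be feasible at time $t$, and write $e=x_t-\bar x_0^*$. Then
$$\|z_t\|_\infty\le1-s+|(e,Ke)|\le1.\tag{12}$$
Furthermore, $x_{t+1}-\bar x_1^*=\bar A_Ke+(\Theta_*-\bar\Theta)z_t+w_t$. Lemma 1 gives
$$\|x_{t+1}-\bar x_1^*\|_P\le\Big(1-\frac1{2\kappa}\Big)s+4\kappa^{7/2}\varepsilon\le s,$$
where we used $s\ge\kappa^6\varepsilon\ge8\kappa^{9/2}\varepsilon$. Shift the optimal solution by one step and append the input $K\bar x_L^*$. By (11), this candidate is feasible at $t+1$, which proves (i). The Riccati identity also gives
$$W_{t+1}\le W_t-|\bar z_0^*(t)|^2.\tag{13}$$

To show (ii), note that constraint satisfaction follows from Lemma 1 and (12). All feasible costs are bounded by $\bar W=L\kappa^2\max\{\|Q\|,\|R\|\}+1$. Let $y$ satisfy $\|x_t-y\|_P\le s$. If $\|y\|_P\le1-s$, the LQR trajectory from $y$ is feasible, so $W_t\le\|y\|_P^2$. Otherwise $\|y\|_P>1-s\ge1/L$, so $W_t\le\bar WL^2\|y\|_P^2$. In both cases,
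$$W_t\le c_1|y|^2,\qquad c_1=\kappa\bar WL^2 .$$
We use this with $y=\bar x_0^*(t)$ in (13), and with $y=x_r$ at time $r$, to obtain
$$|\bar z_0^*(t)|^2\le W_t\le c_1(1-1/c_1)^{t-r}|x_r|^2.\tag{14}$$
For $t\ge r$, the true closed loop is
$$x_{t+1}=(A+BK)x_t+B\big(\bar u_0^*(t)-K\bar x_0^*(t)\big)+w_t.$$
By (11) and Lemma 1, the $P$-induced norm of $A+BK$ is at most
$$1-\frac1{2\kappa}+3\kappa^{5/2}\varepsilon\le1-\frac1{4\kappa}.$$
The second term of the closed loop decays exponentially by (14). Moreover, $\|x_t\|_\infty\le J^\pi(x_0)+s$ for $t\le r$, by Lemma 1 and $\|\hat x_r\|_\infty\le V_{\bar\Theta}(\hat x_r)$. Since $r\le\kappa^2$, iterating the closed loop proves (10).

To show (iii), suppose that a causal controller satisfies the constraints for all consistent plants with $w_t\equiv0$. These plants include $\Sigma$. Its first $r$ steps define a strategy $\pi$, and its later steps show that $V_\Theta(x_r)\le1$ for each $\Theta\in\Sigma$. Hence $J(x_0)\le1$. ∎

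### C. Data-driven computation of system constants

Under the assumptions of [1, Theorem 1], the undisturbed input-state data have full row rank by [2, Corollary 2]. For a fixed experiment and small $w_{\max}$, we thus have $r=0$, and $\|Z^\dagger\|$ remains bounded. Any two plants that explain the data differ by at most $2\sqrt{nN}\|Z^\dagger\|w_{\max}$. One can therefore find $\Theta_c$ by linear programming and, for small $w_{\max}$, take $\mathcal P$ to be the unit ball around it. Then $\Sigma=\{\Theta_c\}$, the start-up disappears, and the scheme is an ordinary tube MPC. The constant $\kappa$ is computed from the noisy data and stays bounded as $w_{\max}\to0$.

For unexcited closed-loop data $U=K_0X$, all plants in $\Sigma$ share the same closed-loop matrix under $K_0$. If this matrix is Schur stable, the stabilizability requirement holds automatically, and one Lyapunov equation bounds $P_\Theta$ on $\Sigma$.

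Problem (3) is a convex semi-infinite problem in $u_0$ for $r=1$. For larger $r$ it is nonconvex in general, and we claim no complexity bound. Theorem 1 applies to any suboptimal strategy for which (7) can be verified. The powers of $\kappa$ are conservative and have not been optimized.

## IV. Arbitrary data and output feedback

In this section, we drop Assumption 1 and the convexity of the prior set. The disturbance-free region is then still recovered, but only point by point. We need a standard switching argument.

**Lemma 2.** *Let $\Sigma$ be any compact set of stabilizable plants. There are $\delta_0,C>0$ and $\beta_0\in(0,1)$ with the following property. Let $b_t>0$ be a known sequence with $b_{t+1}\ge\beta_0b_t$. Then a causal controller for*
$$e_{t+1}=Ae_t+Bv_t+\omega_t,\qquad|e_0|\le b_0,\quad|\omega_t|\le b_t,$$
*achieves $|(e_t,v_t)|\le Cb_t$ for all $t$ and all plants within distance $\delta_0$ of $\Sigma$.*

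*Proof.* A strict quadratic Lyapunov inequality persists under small perturbations of the plant. By compactness, there are gains $K_1,\dots,K_p$ and constants $\delta_0>0$, $M\ge1$ and $\mu\in(0,1)$ such that every plant within $\delta_0$ of $\Sigma$ has an index $j$ with $\|(A+BK_j)^k\|\le M\mu^k$ for all $k$. Enlarge $M$ so that $\|A+BK_i\|\le M$ for all these plants and all $i$.

Put $\beta_0=(1+\mu)/2$ and $\xi_t=|e_t|/b_t$. Try the gains in order. A gain introduced at time $t'$ is abandoned as soon as
$$\xi_t>M\xi_{t'}+\frac M{\beta_0-\mu}.$$
Since $b_k\le\beta_0^{k-t}b_t$ for $k\le t$, variation of constants shows that $K_j$ is never abandoned. Hence there are fewer than $p$ switches. At every step, $\xi_{t+1}\le(M\xi_t+1)/\beta_0$. Together with $\xi_0\le1$, this bounds $\xi_t$ by a constant depending only on $M,\mu,p$. ∎

**Theorem 2.** *Let $\Sigma$ be any nonempty compact set of stabilizable plants. Suppose that a causal controller achieves $\sup_t\|z_t\|_\infty\le\lambda<1$ from $x^\circ$ for all plants in $\Sigma$ without disturbances. Then there are $\delta,c>0$ and $\rho\in(0,1)$ with the following property. For each $w_{\max}\le\delta$, some causal controller satisfies the constraints and*
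$$|x_t|\le c\rho^t+c\,w_{\max}$$
*for all plants within $\delta$ of $\Sigma$, all $x_0$ with $|x_0-x^\circ|\le\delta$, and all admissible disturbances.*

*Proof.* Let $S(\Sigma)$ be the subspace on which all plants in $\Sigma$ agree. We use induction on its codimension. As long as it stays in $S(\Sigma)$, the trajectory $z_t^\circ$ generated by the given controller is the same for all plants.

Suppose first that it stays there forever, which covers codimension zero. Choose $\beta\in[\beta_0,1)$ and write $z_t=\beta^tz_t^\circ+(e_t,v_t)$. For a plant within $\delta\le\delta_0$ of $\Sigma$, the error satisfies the hypotheses of Lemma 2 with
$$b_t=\sqrt d\,\big(w_{\max}+(\delta+1-\beta)\beta^t\big).$$
Thus $\|z_t\|_\infty\le\lambda\beta^t+Cb_t$. Taking $\delta$ and $1-\beta$ small proves the claim.

Otherwise, let $T$ be the first time with $z_T^\circ\notin S(\Sigma)$. For each $y$ in the compact set $Y=\{\Theta z_T^\circ:\Theta\in\Sigma\}$, put $\Sigma_y=\{\Theta\in\Sigma:\Theta z_T^\circ=y\}$. Then $S(\Sigma_y)\supsetneq S(\Sigma)$, and the continuation of the given controller satisfies the hypothesis for $(y,\Sigma_y)$. The induction hypothesis provides a tolerance $\delta_y$.

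There is $a_y\in(0,\delta_y]$ such that
$$\operatorname{dist}(\Theta,\Sigma)\le a_y\ \text{ and }\ |\Theta z_T^\circ-y|\le a_y\quad\Longrightarrow\quad\operatorname{dist}(\Theta,\Sigma_y)\le\delta_y.$$
Indeed, a sequence of counterexamples with $a_y\to0$ would have a limit point in $\Sigma_y$. Cover $Y$ by finitely many open balls with centers $y_j\in Y$ and radii $a_{y_j}/3$.

Apply $u_0^\circ,\dots,u_T^\circ$ in open loop. For small $\delta$, the constraints hold up to time $T$, because $\lambda<1$. Moreover, for the actual plant $\Theta$, the state $x_{T+1}$ lies within $O(\delta)$ of both $\Theta z_T^\circ$ and $Y$. Choose $\delta$ so that these distances, and $\delta$ itself, are at most $\min_ja_{y_j}/3$. The controller can then select $j$ with $|x_{T+1}-y_j|\le2a_{y_j}/3$. This implies $|\Theta z_T^\circ-y_j|\le a_{y_j}$, so the robust controller for $(y_j,\Sigma_{y_j})$ applies from time $T+1$. As there are finitely many $j$, common constants $c,\rho$ exist. ∎

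To apply Theorem 2 to data of any rank, let $\Sigma$ consist of the plants in a compact prior set that explain the undisturbed data, and suppose that they are stabilizable. If $w_{\max}$ and the perturbation of the data tend to zero, compactness places all consistent plants within $\delta$ of $\Sigma$. The theorem also covers the difference-equation models of [1, Section IV], provided that their extended realizations are stabilizable. The extended state is measured, and the input and output bounds form a box in it. These are existence statements and give no formula for $\delta$.

**Remark 1.** The tolerance $\delta$ cannot be uniform in $x^\circ$ for fixed $\lambda>1/2$. Consider
$$x^{(1)}_{t+1}=\theta x_t^{(2)}+2u_t,\qquad x^{(2)}_{t+1}=x_t^{(3)},\qquad x^{(3)}_{t+1}=0,\qquad\theta\in[-2,2].$$
These plants differ in a state direction. From $(0,\eta,1)$ with $0<\eta\le1/2$, the input $u_0=0$ reveals $\theta$, and $u_1=-\theta/2$ gives $x_2=0$. The peak is one. Now start from $\lambda(0,\eta,1)$ with $w_{\max}\ge2\eta$. The disturbance can hide $\theta$ at time one, and $|\pm2\lambda+2u_1|\le1$ forces $\lambda\le1/2$.

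## V. Example: optimality of the exponent

We now construct a system in which each input direction must be identified during the step in which the previous direction is used at full size. Each identification then amplifies the previous error. The system is open-loop stable, so the obstruction comes from the constraints and not from stabilization.

**Theorem 3.** *For every $r\ge1$, there are a nilpotent matrix $A$, a set $\mathcal P$, a plant $\Theta_c$, a single data trajectory with $r=m$, and a state $x^\circ\in\mathcal R$, all independent of $w_{\max}$, with the following properties. Assumptions 1 and 2 hold with a fixed $\kappa$ for every $w_{\max}>0$. If*
$$0<\zeta\le\min\Big\{\frac1{24r},\ \frac1{10}\,w_{\max}^{1/(r+1)}\Big\},\tag{15}$$
*then no causal controller satisfies the constraints from $(1-\zeta)x^\circ$ for all consistent plants and all admissible disturbances.*

*Proof.* **The system.** Index the state coordinates by pairs $(i,k)$, with $1\le i\le2r+2$ and $0\le k\le r+1$, in lexicographic order. The matrix $A$ moves each entry to the preceding coordinate, discards the first entry, and puts zero in the last coordinate. The move from $(2r+2,1)$ to $(2r+2,0)$ doubles the entry. All other moves have weight one.

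Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors of $\mathbb R^r$. For $\theta\in[2,4]^r$, the matrix $B(\theta)$ has row $\beta_i^\top$ at coordinate $(i,0)$ and is zero elsewhere. We set $x^\circ(i,0)=0$. The rows $\beta_i$ and the entries $x^\circ(i,t+1)$, $t=0,\dots,r$, are as follows.

| Block $i$ | $\beta_i$ | $x^\circ(i,t+1)$ |
|---|---|---|
| $1\le i\le r$ | $\mathbf e_i$ | $0$ if $t=i$, otherwise $1$ |
| $r<i\le2r$ | $-\mathbf e_{i-r}$ | $1$ |
| $2r+1$ | $\theta$ | $0$ |
| $2r+2$ | $-\theta$ | $0$ if $t=0$, otherwise $1$ |

For the undisturbed plant $[A\ B(\theta)]$ and $0\le t\le r$,
$$x_{t+1}(i,0)=\gamma_i\,x_0(i,t+1)+\beta_i^\top u_t,\tag{16}$$
where $\gamma_{2r+2}=2$ and $\gamma_i=1$ otherwise.

Let $\mathcal B$ consist of all matrices $B(\theta)-D$ with $\theta\in[2,4]^r$ and all entries of $D$ in $[0,1/(4r)]$. This is a convex polytope with nonempty interior. Put
$$\mathcal P=\{[A'\ B]:\|A'-A\|\le1,\ B\in\mathcal B\}.$$
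The data are $n$ undisturbed steps with zero input, starting from half the last unit vector. Then $X$ is invertible and $U=0$. Choose $\Theta_c=[A\ B_c]$ with $B_c$ interior to $\mathcal B$. We obtain $\Sigma=\{[A\ B]:B\in\mathcal B\}$, and both assumptions hold with a fixed $\kappa$.

**The state $x^\circ$ belongs to $\mathcal R$.** For $0<\eta\le1/8$, and with $\mathbf e_{r+1}=0$, use
$$u_0=\eta\mathbf e_1,\qquad u_t=\frac{\mathbf e_t}{\theta_t}+\eta\mathbf e_{t+1}\quad(1\le t\le r),\qquad u_t=0\quad(t>r).$$
This strategy is causal. Inductively, $x_t-Ax_{t-1}=Bu_{t-1}$ reveals column $t$ of $B$, and $\theta_t$ is taken from any admissible decomposition of this column. The definition of $\mathcal B$ does not couple columns, so these choices form an admissible decomposition $B=B(\theta)-D$.

First ignore $D$. The nonzero rows of $B(\theta)$ are $r+2$ positions apart, and the input vanishes after time $r$. Each moving entry is therefore changed at most once, as described by (16). The table shows that all entries stay in $[-4\eta,1+4\eta]$.

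Next, $A$, $D$ and the inputs are entrywise nonnegative, $\|A^k\|_\infty\le2$, and $\sum_t\|u_t\|_1\le r$. Hence $-D$ contributes a number in $[-1/2,0]$ to each state entry. The inputs are bounded by $1/2$. The peak is thus at most $1+4\eta$, and $\eta\to0$ gives $J(x^\circ)\le1$.

**The lower bound.** Suppose that a controller is safe from $(1-\zeta)x^\circ$, with $\zeta$ as in (15). Let $u_0,\dots,u_r$ be its inputs on the undisturbed plant $[A\ B(\theta^\circ)]$, where $\theta^\circ=(3,\dots,3)$. By (16), the constraints imply
$$|u_{t,i}|\le\zeta\quad(0\le t\le r,\ i\ne t),\qquad1-2\zeta\le\theta^{\circ\top}u_t\le1\quad(1\le t\le r).\tag{17}$$
In particular, $|u_0|\le\sqrt r\,\zeta$, and $|u_{t,t}-1/3|\le r\zeta$ for $t\ge1$. The matrix $M=[u_1\ \cdots\ u_r]$ therefore satisfies $\|M-I/3\|\le2r\zeta\le1/12$. Consequently,
$$\|M^{-1}\|\le4,\qquad|\det M|\ge4^{-r}.\tag{18}$$

We claim that, for $1\le t\le r$ and $\|h\|_\infty\le1$,
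$$|h^\top u_k|\le w_{\max}\ \text{ for all }k<t\quad\Longrightarrow\quad|h^\top u_t|\le2\zeta.\tag{19}$$
To see this, run the controller on $[A\ B(\theta^\circ+h)]$ with
$$w_k=\big(B(\theta^\circ)-B(\theta^\circ+h)\big)u_k\quad(k<t),\qquad w_t=0.$$
These disturbances are admissible, since $\|w_k\|_\infty=|h^\top u_k|$ for $k<t$. The observed states coincide with those of the first run up to time $t$, so the controller again applies $u_t$. The last two blocks force $(\theta^\circ+h)^\top u_t\in[1-2\zeta,1]$. Comparing with (17) proves (19).

Applying (19) to unit vectors orthogonal to $u_0,\dots,u_{t-1}$ shows that $u_t$ lies within $2\zeta$ of their span. Gram–Schmidt orthogonalization then gives
$$|\det[u_0\ \cdots\ u_{r-1}]|\le\sqrt r\,\zeta\,(2\zeta)^{r-1}.\tag{20}$$

Finally, take $h=3\zeta M^{-\top}\mathbf e_r$. Then $|h|\le12\zeta\le1$, $h^\top u_k=0$ for $1\le k<r$, and $h^\top u_r=3\zeta$. By (19) with $t=r$, we must have $|h^\top u_0|>w_{\max}$. Cramer's rule, (18) and (20) now yield
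$$w_{\max}<|h^\top u_0|=3\zeta\,\frac{|\det[u_1\ \cdots\ u_{r-1}\ u_0]|}{|\det M|}\le\frac32\sqrt r\,8^r\zeta^{r+1}\le(10\zeta)^{r+1}.$$
This contradicts (15). ∎

For this example, Theorems 1 and 3 show that the smallest possible relative loss of region is $\Theta(w_{\max}^{1/(r+1)})$ as $w_{\max}\to0$. Using the unexcited directions is essential here. The only input covered by the data is zero, and it is safe from $\lambda x^\circ$ only if $|\lambda|\le1/2$.

## VI. Conclusion

We extended the closed-loop guarantees of [1, Theorem 1] to inputs that are not persistently exciting. The extension assumes state data of full rank, a compact convex prior set with a consistent interior point, and stabilizability of the indistinguishable plants. With $r$ missing input directions and a long enough horizon, the maximal disturbance-free region is recovered up to a tightening of order $w_{\max}^{1/(r+1)}$, and no causal controller achieves a better order in the worst case. If state directions are also missing, the region is recovered pointwise, but in general not uniformly. Efficient approximations of the start-up problem (3), and conditions under which a given system admits a better exponent, remain open.
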